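# On the cost of box constraints for elliptic Hessians of arbitrary order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strictly convex quadratic programs with box constraints whose $n$ variables lie on an arbitrary subset of a periodic grid of side $N$, in fixed dimension. The Hessian is assumed to be spectrally equivalent to the corresponding principal submatrix of a known function of the grid Laplacian. This function may be any fixed real power, or any positive function that varies no faster than a fixed power. We give a randomized method that gains each digit of accuracy with $(\log N)^{O(1)}$ Hessian products and an expected $n(\log N)^{O(1)}$ further operations in real arithmetic. The bound is independent of the linear term, the bounds, the starting point and any degeneracy, and it requires no maximum principle. In particular, finite difference obstacle problems for clamped plates can be solved in nearly linear time, as can Poisson control problems on a cube with either state or control bounds. The proof replaces each variable by weighted copies so that the box is preserved and the Hessian can be preconditioned on a tree.

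## 1. Introduction

The problem studied in this paper is

$$(BQP)\qquad \text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to } l\le x\le u, \tag{1}$$

with $H$ symmetric positive definite of order $n$. Bounds may be infinite, and $l_i=u_i$ is allowed.

Many large instances come from discretizing a differential or integral operator. The operator has order 2 for a membrane over an obstacle. It has order 4 for a plate, and for Poisson control with bounds on the state. Negative orders occur in control with bounds on a cheap control, in tomography and in kernel methods.

Dembo and Tulowitzki [6] experimented with membrane and network problems. They found that their methods were hardly affected by the number of binding constraints or by the starting point, and that the bounds added little to the cost of unconstrained minimization. We ask how far such a statement can be proved.

Much is known for second order problems. Multilevel methods in the plane have rates that deteriorate only logarithmically with the mesh [13]. Chen, Peng and Wang [4] minimize the quadratic form of any graph Laplacian, plus a linear term, subject to lower bounds in nearly linear time. Vladu [15] needs $\tilde O(n^{1/3})$ interior point iterations for symmetric M-matrices with nonnegativity constraints. Preconditioning does not carry these results over to plates. Replacing a vector by its absolute value never increases the energy of a symmetric M-matrix, but it can multiply the bending energy on a grid of side $N$ by a factor of order $N$.

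For the plate problem in two dimensions, the bound for accelerated gradient projection is $O(n^2)$ operations per digit. Park [12] has obtained scalable two-level Schwarz methods. Interior point methods based on separators run in nearly linear time when the separators are small [7, 8], but for those of a planar grid the bound in [7] is $\tilde O(n^{3/2})$. In the experiments of Papadopoulos and Hintermüller [11], primal-dual active set iteration counts grow geometrically under mesh refinement, both for obstacle problems and for state constrained control. We know of no earlier nearly linear bound for fourth order problems in two or more dimensions.

We prove such a bound for all orders at once. Suppose that $H$ is within a factor $\kappa$ of a principal submatrix of a function of the grid Laplacian, in the sense of Assumption (A) below. Then the optimality gap can be reduced by a factor $\epsilon$ with

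$$\kappa(\log N)^{O(1)}\log(2/\epsilon)$$

Hessian products, each accompanied by an expected $n(\log N)^{O(1)}$ other operations (Theorem 4.1). If nearly linear work on the whole grid is allowed between products, then $O(\sqrt\kappa\log(2/\epsilon))$ Hessian products suffice (Theorem 5.1). The latter is the classical bound for preconditioned conjugate gradients without constraints. Thus, for bounded $\kappa$ and $N\le n^{O(1)}$, box constraints cost at most a polylogarithmic factor.

Section 2 fixes the notation. Section 3 describes a framework for preconditioning in a larger space without losing the box. Section 4 constructs the preconditioner and proves the main theorem. Section 5 reduces the number of Hessian products, and Section 6 verifies the assumption for several model problems.

## 2. Notation and Definitions

Let $x^*$ be the solution of BQP, let $g(x)=Hx+c$, and let $\Delta(x)=Q(x)-Q(x^*)$. Unmarked norms are Euclidean or spectral. We write $A\preceq B$ if $B-A$ is positive semidefinite.

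Fix a dimension $d\ge1$ and a real number $s>0$. The letter $C$ and the symbol $O(\cdot)$ denote constants and bounds depending only on $d$ and $s$. Work is counted in operations on real numbers, and logarithms are to base 2.

Let $N\ge4$ be a power of two and let $G=(\mathbb Z/N\mathbb Z)^d$. We identify vectors in $\mathbb R^G$ with $N$-periodic functions on $\mathbb Z^d$. With $\nabla_i$ the forward difference in direction $i$, put

$$L=\sum_{i=1}^d\nabla_i^T\nabla_i,\qquad \Lambda=(L+N^{-2}I)^{1/2}.$$

The spectrum of $\Lambda$ lies in $[1/N,\sqrt{4d+1}]$. Let $r=\lfloor s\rfloor+1$. The Fourier basis diagonalizes all these operators, and so

$$\sum_i\|\nabla_i^rw\|^2\le\|\Lambda^rw\|^2\le C\Big(\sum_i\|\nabla_i^rw\|^2+N^{-2r}\|w\|^2\Big). \tag{2}$$

A function $f:(0,\infty)\to(0,\infty)$ is **admissible** if

$$f(t)/f(t')\le\max\{t/t',\,t'/t\}^{2s}\qquad\text{for all }t,t'>0. \tag{3}$$

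The powers $t^\sigma$ with $|\sigma|\le2s$ are admissible. So are sums, positive multiples and reciprocals of admissible functions. In particular, $f$ need not be monotone.

**Assumption (A).** *The variables are indexed by a given set $\Omega\subseteq G$ with $|\Omega|=n$. For an admissible $f$, which can be evaluated at unit cost, the principal submatrix $K$ of $f(\Lambda)$ on $\Omega$ satisfies*

$$\kappa^{-1}K\preceq H\preceq K.$$

Nothing is assumed about the shape of $\Omega$, or about the signs or sparsity of $H$.

A **lifting** is a matrix $E$ with $E^TE=I$ that has exactly one nonzero entry in each row, this entry being positive. For $a,b\ge1$, an **$(a,b)$-lifted preconditioner** for $H$ is a lifting $E$ together with a symmetric positive definite matrix $T$ such that

$$E^TTE\preceq aH,\qquad EHE^T\preceq bT. \tag{4}$$

## 3. Lifted projection methods

A preconditioned projection step is itself a box constrained problem, and it may be no easier than the original one. Liftings widen the choice of preconditioner while keeping the constraints simple. Since $E\ge0$ and $E^TE=I$, the matrix $E$ maps any box $[l,u]$ into $[El,Eu]$, and $E^T$ maps $[El,Eu]$ back into $[l,u]$. Infinite bounds are interpreted coordinatewise.

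### 3.1. Algorithmic Framework #1

> **START** with a feasible $x_0$ and a lifted preconditioner $(E,T)$.
>
> **FOR** $k=0,1,\dots$ **DO**
>
> 1. (Solve the lifted problem inexactly.) Let $-\Gamma_k$ be the optimal value of
> $$\text{minimize }\psi(z)=(Eg(x_k))^Tz+\tfrac12z^TTz\quad\text{subject to } E(l-x_k)\le z\le E(u-x_k). \tag{5}$$
> Find a feasible $z_k$ with $\psi(z_k)\le-\Gamma_k/2$.
> 2. (Average the copies.) Set $p_k=E^Tz_k$.
> 3. (Update.) Set $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ minimizes $Q(x_k+\alpha p_k)$ over $0\le\alpha\le1$.

Once $g(x_0)$ is known, each iteration needs only the Hessian product $Hp_k$.

### 3.2. Convergence of lifted projection methods

**Proposition 3.1:** *With an $(a,b)$-lifted preconditioner, the iterates of Framework #1 are feasible and*

$$\Delta(x_{k+1})\le\Big(1-\frac1{2ab}\Big)\Delta(x_k).$$

**Proof:** The point $x_k+p_k$ is feasible, and hence so is $x_{k+1}$. Write $g=g(x_k)$ and $p^*=x^*-x_k$. The vector $Ep^*/a$ is feasible for (5), and by (4)

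$$\psi(Ep^*/a)\le\frac1a\Big(g^Tp^*+\tfrac12p^{*T}Hp^*\Big)=-\frac{\Delta(x_k)}a .$$

Thus $\Gamma_k\ge\Delta(x_k)/a$. The second inequality in (4) gives $p_k^THp_k\le b\,z_k^TTz_k$. Therefore

$$Q(x_k+p_k/b)-Q(x_k)\le\frac{\psi(z_k)}b\le-\frac{\Delta(x_k)}{2ab}.$$

The line search does at least as well. q.e.d.

### 3.3. Relationship to existing algorithms

With $E=I$ and $T$ a multiple of the identity, Framework #1 is gradient projection. Without bounds, (4) is an instance of Nepomnyaschikh's fictitious space conditions [10]. The positivity of $E$ is what makes them usable with bounds. Chen, Peng and Wang [4] precondition constrained Laplacian problems by tree-like graphs and refine iteratively. Embeddings into trees that allow several copies of a point were studied for metric spaces by Bartal and Mendel [2].

Our construction also uses familiar tools. Local polynomials are joined by a partition of unity, as in [9]. The basis that diagonalizes $T$ is a multiwavelet basis of the kind introduced by Alpert [1] and by Tausch and White [14]. Norm equivalences are deduced from a direct and an inverse estimate, as in [5].

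The new step is a lifting that reconciles two requirements. Wavelets with disjoint supports on each level give a problem on a tree, but their jumps make them unsuitable for high orders. Smooth wavelets suit high orders, but their supports overlap. Ours have disjoint supports for distinct nodes of a level in the lifted space, and they become smooth when the copies are averaged.

## 4. A lifting of the grid to a tree

### 4.1. The construction

For $m$ a power of two, define the discrete B-spline $B_m$ on $\mathbb Z$ by

$$\sum_tB_m(t)y^t=m^{-r}(1+y+\dots+y^{m-1})^{r+1}.$$

It is the indicator of $\{0,\dots,m-1\}$ convolved $r$ times with the uniform distribution on that set. It is positive exactly on $\{0,\dots,(r+1)(m-1)\}$, and $B_1$ is the unit mass at zero. Moreover,

$$\sum_kB_m(t-km)=1,\qquad \sum_tB_m(t)=m,\qquad |\nabla^jB_m|\le(2/m)^j\quad(0\le j\le r). \tag{6}$$

The last bound follows by placing each difference on a different uniform factor. The generating function also gives

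$$B_{2m}(t)=\sum_{k=0}^{r+1}2^{-r}\binom{r+1}kB_m(t-km). \tag{7}$$

Let $q$ be the least power of two with $q\ge\log N$, and put

$$J=\log(N/q),\qquad m_j=2^{J-j},\qquad \tau_j=2^j/N=1/(qm_j).$$

Note that $0\le J\le q<2\log N$.

**The tree.** First let $d=1$. Each node $X$ of level $j\in\{0,\dots,J\}$ carries a function

$$\chi_X(t)=\sum_{k\in I_X}\gamma_{Xk}B_{m_j}(t-km_j),$$

where $I_X$ is an integer interval, $q\le|I_X|<2q$, and all $\gamma_{Xk}>0$. At the root, $I_X=\{0,\dots,q-1\}$ and all coefficients equal 1. By (6), the root function is at most 1, and its translates by multiples of $N$ sum to 1.

To form the children of a node of level $j<J$, expand $\chi_X$ by (7). The result is a positive combination of $2|I_X|+r$ consecutive splines of spacing $m_{j+1}$. Cut their index set into intervals with lengths in $[q,2q)$, and give each partial sum to one child. There are at most $r+4$ children, and their functions sum to $\chi_X$.

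The total number of coefficients grows by a factor of at most $2+r/q$ per level. At level $J$ it is therefore at most

$$q(2+r/q)^J\le e^{r/2}N. \tag{8}$$

In dimension $d$, a node is a $d$-tuple of one-dimensional nodes of the same level. Its function and coefficients are the tensor products, and its children are the tuples of children. The support of a level $j$ function is an integer box with sides at most $(r+2)/\tau_j$. The even and the odd coefficients in (7) each sum to 1. With $\gamma_{Xk}=0$ for indices not belonging to $X$, induction therefore gives

$$\sum_{X\text{ of level }j}\gamma_{Xk}\le1\qquad\text{for all }k\in\mathbb Z^d. \tag{9}$$

**The lifting.** A **copy** is a pair $v=(X,t)$ with $X$ of level $J$ and $\chi_X(t)>0$. It has position $t_v=t$ and weight $\omega_v=\chi_X(t)$. We attach it to $X$ as a child of level $J+1$. By (8), the set $V$ of copies has at most $e^{rd/2}N^d$ elements. For every node $X$ of level at most $J$,

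$$\sum_{v\text{ below }X,\ t_v=t}\omega_v=\chi_X(t). \tag{10}$$

Define $E:\mathbb R^G\to\mathbb R^V$ by

$$(Ew)_v=\sqrt{\omega_v}\,w(t_v).$$

By (10) at the root, the weights of the copies of each point of $G$ sum to 1. Thus $E$ is a lifting.

**The preconditioner.** Let $\mathcal P$ be the polynomials of degree less than $r$ in each variable. Let $W_X\subseteq\mathbb R^V$ consist of the vectors that equal $\sqrt{\omega_v}P(t_v)$ on the copies below $X$, for some $P\in\mathcal P$, and vanish elsewhere. For a copy $v$, let $W_v$ be its coordinate axis.

The spaces of one level have disjoint supports. Let $\Pi_j$ be the orthogonal projection onto the sum of those of level $j$. These sums increase with $j$, and $\Pi_{J+1}=I$. Put $\Pi_{-1}=0$ and

$$D_j=\Pi_j-\Pi_{j-1},\qquad T=\sum_{j=0}^{J+1}f(\tau_j)D_j. \tag{11}$$

The $D_j$ are mutually orthogonal projections that sum to $I$. Hence $T^{-1}$ is given by (11) with $1/f$ in place of $f$.

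### 4.2. Quality of the lifting

**Lemma 4.1:** *For $0\le j\le J+1$ and all $w\in\mathbb R^G$,*

$$\|D_jEw\|\le C\tau_j^{-r}\|\Lambda^rw\|.$$

**Proof:** For $j=0$ this follows from $\|Ew\|=\|w\|\le N^r\|\Lambda^rw\|$. Since $\|D_{j+1}Ew\|\le\|(I-\Pi_j)Ew\|$, it remains to bound the latter by $C\tau_j^{-r}\|\Lambda^rw\|$ for $0\le j\le J$.

On any integer cube $Z$ of side $S\ge r$ there is a $P\in\mathcal P$ with

$$\sum_{t\in Z}|w(t)-P(t)|^2\le dS^{2r}\sum_i\sum_{t\in Z}|\nabla_i^rw(t)|^2. \tag{12}$$

In one dimension, let $P$ interpolate $w$ at the first $r$ points. Then $w-P$ is obtained from $\nabla^rw$ by $r$ partial summations, each of norm at most $S$. In general, let $R_i$ be the orthogonal projection on $Z$ onto the functions that are polynomials of degree less than $r$ in the $i$-th variable. Take $P=R_1\cdots R_dw$ and use $\|w-P\|\le\sum_i\|w-R_iw\|$.

Now tile $\mathbb Z^d$ by cubes of side $1/\tau_j$. Assign each level $j$ node to the tile containing the lowest corner of its support. Enlarge each tile that is used to the cube $Z$ of side $(r+3)/\tau_j$ with the same lowest corner. This cube contains the supports of all the nodes assigned to the tile. Give all these nodes the polynomial $P_Z$ from (12). Their functions sum to at most the root function, and hence to at most 1. By (10),

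$$\|(I-\Pi_j)Ew\|^2\le\sum_Z\sum_{t\in Z}|w(t)-P_Z(t)|^2.$$

The cubes $Z$ have bounded overlap and lie in one cube of side $O(N)$. Each residue modulo $N$ is therefore counted $O(1)$ times. The claim follows from (12) and (2). q.e.d.

**Lemma 4.2:** *For $0\le j\le J+1$,*

$$\|\Lambda^rE^T\Pi_j\|\le C(q\tau_j)^r.$$

**Proof:** For $j=J+1$ we have $q\tau_j=2$, and the claim follows from $\|\Lambda\|\le C$. Let $j\le J$ and $m=m_j=1/(q\tau_j)$.

We first show that every univariate polynomial $P$ of degree less than $r$ satisfies

$$\sum_t|\nabla^r(B_mP)(t)|^2\le Cm^{-2r}\sum_tB_m(t)P(t)^2. \tag{13}$$

If $m<4r$, this follows from $\|\nabla\|\le2$ and $B_m^2\le B_m$. Otherwise let $M$ be the maximum of $|P|$ on the real interval $[-rm,(2r+1)m]$. On this interval the $i$-th derivative of $P$ is bounded by $Cm^{-i}M$. The product rule for differences and (6) give $|\nabla^r(B_mP)|\le Cm^{-r}M$. So the left side of (13) is at most $Cm^{1-2r}M^2$.

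On the other hand, $B_m\le1$ has sum $m$ and is supported on at most $(r+1)m$ points. Hence $B_m\ge1/(2r+2)$ at no fewer than $m/2$ points. Order these points and let $m'=\lfloor m/(2r)\rfloor\ge m/(4r)$. Taking every $m'$-th point yields $m'$ disjoint $r$-tuples, each with mutual distances at least $m'$. Lagrange interpolation bounds $M^2$ by $C$ times the sum of $P^2$ over any one tuple. Summing over the tuples gives $mM^2\le C\sum_tB_mP^2$, which proves (13).

Let $z$ lie in the range of $\Pi_j$, with polynomial $P_X$ at node $X$. By (10), $E^Tz$ is the sum of the translates by $N\mathbb Z^d$ of

$$y=\sum_X\chi_XP_X=\sum_k\beta_k\bar P_k,$$

where

$$\beta_k(t)=\prod_iB_m(t_i-k_im),\qquad \bar P_k=\sum_X\gamma_{Xk}P_X .$$

By (9) and the Cauchy–Schwarz inequality, $\bar P_k^2\le\sum_X\gamma_{Xk}P_X^2$. Consequently

$$\sum_k\sum_t\beta_k\bar P_k^2\le\sum_X\sum_t\chi_XP_X^2=\|z\|^2.$$

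Apply (13) to $\beta_k\bar P_k$ along each line in direction $i$, using $B_m^2\le B_m$ for the other factors. The functions $\nabla_i^r(\beta_k\bar P_k)$ have supports of bounded overlap, so

$$\|\nabla_i^ry\|^2\le Cm^{-2r}\|z\|^2.$$

Periodization commutes with $\nabla_i$. It increases the norm of $\nabla_i^ry$ by at most a constant factor, because this function is supported in a cube of side $O(N)$. Finally, $N^{-r}\|E^Tz\|\le m^{-r}\|z\|$. The claim now follows from (2). q.e.d.

**Proposition 4.1:** *For every admissible $f$, the pair $(E,T)$ is a $(Cq^{2s},Cq^{2s})$-lifted preconditioner for $f(\Lambda)$.*

**Proof:** Let

$$\phi_j(t)=\min\{(t/\tau_j)^r,\ 1,\ (q\tau_j/t)^r\}.$$

Split $w=w_1+w_2+w_3$ according to whether the eigenvalue of $\Lambda$ lies in $(0,\tau_j]$, $(\tau_j,q\tau_j]$ or $(q\tau_j,\infty)$. Apply Lemma 4.1 to $w_1$, and the bound $\|D_jE\|\le1$ to $w_2$. For $w_3$, the transpose of Lemma 4.2 gives

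$$\|D_jEw_3\|\le\|\Pi_jE\Lambda^r\|\,\|\Lambda^{-r}w_3\|\le C(q\tau_j)^r\|\Lambda^{-r}w_3\|.$$

Together these bounds show that $E^TD_jE\preceq C\phi_j(\Lambda)^2$.

By (3), for every $t>0$,

$$\sum_j\frac{f(\tau_j)}{f(t)}\phi_j(t)^2\le\sum_{\tau_j\ge t}\Big(\frac t{\tau_j}\Big)^{2r-2s}+\sum_{t/q\le\tau_j<t}\Big(\frac t{\tau_j}\Big)^{2s}+q^{2r}\sum_{\tau_j<t/q}\Big(\frac{\tau_j}t\Big)^{2r-2s}.$$

These sums are geometric and $r>s>0$, so their total is at most $Cq^{2s}$. Hence

$$E^TTE\preceq Cq^{2s}f(\Lambda).$$

The same argument applied to $1/f$ gives $E^TT^{-1}E\preceq Cq^{2s}f(\Lambda)^{-1}$. This says that $\|T^{-1/2}Ef(\Lambda)^{1/2}\|^2\le Cq^{2s}$. Transposing gives $Ef(\Lambda)E^T\preceq Cq^{2s}T$. q.e.d.

Let $V_\Omega$ be the set of copies whose positions lie in $\Omega$ modulo $N$, and let $\nu=|V_\Omega|$. The matrix $E$ maps vectors supported on $\Omega$ to vectors supported on $V_\Omega$, and $E^T$ does the reverse. Both inequalities therefore pass to the submatrices $E_\Omega$, $T_\Omega$ and $K$. Under Assumption (A),

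$$(E_\Omega,T_\Omega)\text{ is a }(C\kappa q^{2s},\,Cq^{2s})\text{-lifted preconditioner for }H. \tag{14}$$

### 4.3. Solving the lifted problem

We use the following result, stated here for the unit cube.

**Theorem (Dong, Lee and Ye [8, Theorem 1.1]):** *Consider the linear program*

$$\min\{h^T\xi:\ A\xi=\beta,\ \xi\in[0,1]^p\},$$

*where $A$ has full row rank. Join two rows of $A$ if some column is nonzero in both, and suppose that a tree decomposition of width $w$ of this graph is given. Suppose also that some feasible point lies in $[\varrho,1-\varrho]^p$, with $\varrho>0$. For $0<\varepsilon\le\frac12$, a feasible point with cost within $\varepsilon\sqrt p\,\|h\|$ of the optimum can be found in expected time $\tilde O\big(pw^2\log(\sqrt p/(\varepsilon\varrho))\big)$, where $\tilde O$ hides polylogarithmic factors.*

**Lemma 4.3:** *For the pair $(E_\Omega,T_\Omega)$, Step 1 of Framework #1 can be carried out in an expected $\nu(\log N)^C$ operations. This includes building the required part of the tree.*

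**Proof:** Write the objective of (5) as $\psi(z)=e^Tz+\frac12z^TT_\Omega z$. Let $z^*$ be its minimizer over the box, and let $-\Gamma$ be the optimal value. The box contains zero.

*(a) Scaling.* By (3), after dividing $\psi$ by $\min_jf(\tau_j)$ we may assume that all the weights in (11) lie in $[1,\rho]$, where $\rho=(2N)^{2s}$.

Let $-\Gamma'$ be the minimum of $e^Tz+\frac12\|z\|^2$ over the box. It is computed coordinatewise. Clearly $\Gamma\le\Gamma'$, and dividing its minimizer by $\rho$ shows that $\Gamma\ge\Gamma'/\rho$. If $\Gamma'=0$, return $z=0$. Otherwise divide $z$, $e$ and the bounds by $\sqrt{\Gamma'}$. Then $\Gamma'=1$ and

$$1/\rho\le\Gamma\le1.$$

Strong convexity gives $\frac12\|z^*\|^2\le1$. The numbers $e_vz_v^*+\frac12(z_v^*)^2$ have a nonpositive sum, while every subfamily has sum at least $-1$. Each therefore lies in $[-1,1]$, and so $|e_vz_v^*|\le2$. We may thus add the bounds $|z_v|\le2$ and $|e_vz_v|\le2$ without changing $\Gamma$. Every feasible $z$ now has $\|z\|\le R/2$, where $R=4\sqrt\nu$.

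*(b) Local equations.* Call a node **live** if it is, or lies above, a member of $V_\Omega$. There are at most $(J+2)\nu$ live nodes. To find them, descend from the root for each point of $\Omega$, keeping the nodes whose support contains a point congruent to it modulo $N$. By (10), every node kept leads to a copy of that point. So the search costs $\nu(\log N)^C$.

For a live node $X$ of level at most $J$, choose an orthonormal basis of $W_X$. Complete it to an orthonormal basis of the sum of the spaces of its children. Extend $z$ by zero to $V$. Let $\mu_X$ hold its inner products with the first group of basis vectors, and $\delta_X$ those with the second. Put $\mu_v=z_v$ for a copy $v$. Since $z$ vanishes below nodes that are not live,

$$(\mu_X,\delta_X)=U_X\,(\mu_Y)_{Y\text{ a live child of }X}, \tag{15}$$

where $U_X$ has $O(q^d)$ rows and columns.

The matrix $U_X$ is obtained by orthogonalization from the Gram matrices of the monomials on the children of $X$. For a copy this matrix is explicit. For any other child $Y$, its entries are moments of $\chi_Y$ of bounded degree. These follow from the coefficients of $\chi_Y$ and the moments of the $B_m$, which are computed recursively by (7). Each $U_X$ therefore costs $(\log N)^C$ operations.

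List the entries of $\mu_{\rm root}$ and of all the $\delta_X$ as $y_1,\dots,y_M$, where $M\le\nu(\log N)^C$. By (11),

$$z^TT_\Omega z=\sum_{i=1}^M\lambda_iy_i^2,$$

with known weights $\lambda_i\in[1,\rho]$. For feasible $z$, all entries of the $\mu_X$ and $\delta_X$ lie in $[-R/2,R/2]$.

*(c) A piecewise linear objective.* Choose $k_0=O(\log N)$ such that $\zeta=R2^{-k_0}$ satisfies $\zeta^2\le1/(10\rho^2M)$. Let $\varphi$ interpolate $y^2$ linearly between the points $0$ and $\pm R2^{-k}$, for $0\le k\le k_0$. Then

$$y^2\le\varphi(y)\le\tfrac98y^2+\zeta^2\qquad(|y|\le R).$$

The function $\tilde\psi(z)=e^Tz+\frac12\sum_i\lambda_i\varphi(y_i)$ satisfies $\psi\le\tilde\psi$ and

$$\tilde\psi(\tfrac89z^*)\le-\tfrac89\Gamma+\tfrac1{20}\Gamma.$$

Minimizing $\tilde\psi$ to within $1/(4\rho)\le\Gamma/4$ therefore gives a point with $\psi\le-\Gamma/2$.

*(d) The linear program.* Introduce variables in $[0,1]$ as follows.

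- Write each $z_v$ as an affine function of one variable, so that it ranges over its interval.
- Write each entry of $\mu_X$, for $X$ neither the root nor a copy, as $R(2\xi-1)$.
- Write $y_i=-R+\sum_k\ell_k\xi_{ik}$, where $\ell_k$ is the length of the $k$-th piece of $\varphi$. Replace $\varphi(y_i)$ by $R^2+\sum_k\sigma_k\ell_k\xi_{ik}$, where $\sigma_k$ is the slope of that piece. By convexity, the least value of this expression for a given $y_i$ is $\varphi(y_i)$.

With the equations (15), this is a linear program in $\nu(\log N)^C$ variables that is equivalent to minimizing $\tilde\psi$. Its cost vector has norm at most $N^C$.

Order the equations by decreasing level. Each then contains a variable that occurs in no earlier one, so the rows are independent.

A variable occurs only in the equations of one node and of its parent. For each $X$, form a bag from the equations of $X$ and of its parent. These bags give a tree decomposition of width $O(q^d)$.

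Finally, set the variables that represent $z$ to $\frac12$. The equations can then be satisfied with all other variables in $[\frac14,\frac34]$, taking $\xi_{ik}=(y_i+R)/(2R)$. The theorem of Dong, Lee and Ye applies with $\varrho=\frac14$ and $\varepsilon=N^{-C}$, and it gives the stated cost. q.e.d.

**Theorem 4.1:** *Fix $d$ and $s$, and let Assumption (A) hold. For any $c$, $l$, $u$ and any feasible $x_0$, a randomized implementation of Framework #1 generates feasible points with*

$$\Delta(x_{k+1})\le\Big(1-\frac1{C\kappa(\log N)^{4s}}\Big)\Delta(x_k).$$

*The set-up and each iteration take one product with $H$ and an expected $n(\log N)^C$ further operations. In particular, for $0<\epsilon<1$, we have $\Delta(x_k)\le\epsilon\Delta(x_0)$ after $O\big(\kappa(\log N)^{4s}\log(2/\epsilon)\big)$ iterations.*

**Proof:** Translate $\Omega$ by a uniformly random element of $G$. This does not change $K$, because $f(\Lambda)$ commutes with translations. Each copy now belongs to $V_\Omega$ with probability $n/N^d$. The expected value of $\nu$ is therefore at most $e^{rd/2}n$, and Lemma 4.3 gives the cost. The contraction holds for every translation, by (14) and Proposition 3.1. q.e.d.

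## 5. Truncated accelerated methods

Products with $H$ may be much more expensive than products with $K$, which take $O(N^d\log N)$ operations by the fast Fourier transform. It then pays to use Framework #1 as an inner iteration. The outer iteration below is Nesterov's accelerated method, analyzed as in [3, Section 10.7.7]. As in [6], the subproblems are truncated by a forcing term. We write $\|x\|_K^2=x^TKx$.

### 5.1. Algorithmic Framework #2

> **START** with a feasible $x_0$. **SET** $w_0=x_0$, $\theta=\kappa^{-1/2}$ and $\eta=\theta^2/200$.
>
> **FOR** $k=0,1,\dots$ **DO**
>
> 1. (Form the model.) Set $y_k=(x_k+\theta w_k)/(1+\theta)$ and
> $$Q_k(x)=Q(y_k)+g(y_k)^T(x-y_k)+\tfrac12\|x-y_k\|_K^2 .$$
> 2. (Minimize it inexactly.) Let $Q_k^*$ be the minimum of $Q_k$ over the box. Run Framework #1 on $Q_k$ from $x_k$, long enough to guarantee a point $x_{k+1}$ with
> $$Q_k(x_{k+1})-Q_k^*\le\eta\,(Q_k(x_k)-Q_k^*).$$
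> 3. (Update.) Set $w_{k+1}=x_k+(x_{k+1}-x_k)/\theta$.

**Theorem 5.1:** *Fix $d$ and $s$, let Assumption (A) hold with $\kappa$ known, and let $0<\epsilon<1$. Framework #2 finds a feasible point with $\Delta(x)\le\epsilon\Delta(x_0)$ using*

$$O\big(\sqrt\kappa\log(2/\epsilon)\big)$$

*products with $H$. Each is accompanied by an expected $N^d(\log N)^C\log(2\kappa)$ further operations.*

**Proof:** Theorem 4.1, applied with Hessian $K$, gives the cost of Step 2. It remains to count the outer iterations. Put

$$\Phi_k=\Delta(x_k)+\tfrac12\theta^2\|w_k-x^*\|_K^2.$$

Since $H\succeq\theta^2K$, every feasible $x$ satisfies $\frac12\theta^2\|x-x^*\|_K^2\le\Delta(x)$. In particular $\Phi_0\le2\Delta(x_0)$. Assumption (A) also gives

$$Q(x)\le Q_k(x)\le Q(x)+\tfrac12(1-\theta^2)\|x-y_k\|_K^2. \tag{16}$$

Let $\bar x$ minimize $Q_k$ over the box, and let $\hat x=(1-\theta)x_k+\theta x^*$. Then

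$$\Delta(\hat x)\le(1-\theta)\Delta(x_k)-\tfrac12\theta^3(1-\theta)\|x_k-x^*\|_K^2 .$$

Also $\hat x-y_k=\theta[(x^*-w_k)+\theta(x^*-x_k)]/(1+\theta)$. By convexity,

$$\|\hat x-y_k\|_K^2\le\frac{\theta^2}{1+\theta}\Big(\|w_k-x^*\|_K^2+\theta\|x_k-x^*\|_K^2\Big).$$

Combining these two bounds with (16) and the strong convexity of $Q_k$ gives

$$Q_k^*-Q(x^*)+\tfrac12\|\bar x-\hat x\|_K^2\le Q_k(\hat x)-Q(x^*)\le(1-\theta)\Phi_k. \tag{17}$$

Since $Q_k^*\ge Q(x^*)$, it follows that $\|\bar x-\hat x\|_K^2\le2\Phi_k$.

Let $\delta=Q_k(x_{k+1})-Q_k^*$, so that $\|x_{k+1}-\bar x\|_K^2\le2\delta$. We have

$$\tfrac12\|x_k-y_k\|_K^2\le\tfrac12\theta^2\|x_k-w_k\|_K^2\le2\Phi_k.$$

Step 2 and (16) then give $\delta\le3\eta\Phi_k$. Finally, $x_{k+1}-\hat x=\theta(w_{k+1}-x^*)$. Hence, by (16) and (17),

$$\Phi_{k+1}\le(1-\theta)\Phi_k+2\delta+2\sqrt{\delta\Phi_k}\le(1-\theta/2)\Phi_k .$$

q.e.d.

## 6. Model problems

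### 6.1. Membranes and plates

Let $\Omega$ be any subset of $\{1,\dots,N/2\}^d$. A vector $w$ supported on $\Omega$ vanishes on a coordinate hyperplane, so partial summation gives

$$N^{-2}\|w\|^2\le w^TLw\le\|w\|\,\|Lw\|.$$

The membrane Hessian is the principal submatrix of $L$ on $\Omega$. It satisfies (A) with $f(t)=t^2$ and $\kappa=2$. This includes the obstacle problems tested in [6].

The Hessian of the clamped plate is the principal submatrix of $L^2$, which for $d=2$ is the thirteen point biharmonic operator. Since $\|Lw\|\le\|\Lambda^2w\|\le2\|Lw\|$, it satisfies (A) with $f(t)=t^4$ and $\kappa=4$.

Both matrices are sparse. By Theorem 4.1, both problems are solved to relative accuracy $\epsilon$ in an expected $n(\log N)^C\log(2/\epsilon)$ operations, for arbitrary loads and arbitrary lower and upper obstacles.

### 6.2. Optimal control

Let $h=2/N$, and let $A$ be $h^{-2}$ times the Dirichlet difference Laplacian on $\{1,\dots,N/2-1\}^d$. For $\alpha\ge0$ consider

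$$\text{minimize }\tfrac12\|y-y_0\|^2+\tfrac\alpha2\|v\|^2\quad\text{subject to }Ay=v,$$

with bounds on either the state $y$ or the control $v$. Eliminating the other variable gives BQP with $H=I+\alpha A^2$ or $H=\alpha I+A^{-2}$, respectively.

Extend the linear term and the box to $G$ by odd reflection in each coordinate, fixing the variables on the mirror planes at zero. Replace $A$ by $h^{-2}\tilde L$, where $\tilde L$ is $L$ with its zero eigenvalue changed to $N^{-2}$. On odd vectors the new objective is $2^d$ times the old one. Averaging a feasible vector over the signed reflections makes it odd, keeps it feasible and does not increase the objective. So it suffices to solve the extended problem.

The matrices $\tilde L$ and $\Lambda$ commute, and $\frac12\Lambda^2\preceq\tilde L\preceq\Lambda^2$. Assumption (A) therefore holds with $s=2$, $\kappa=4$ and

$$f(t)=1+\alpha h^{-4}t^4\qquad\text{or}\qquad f(t)=\alpha+4h^4t^{-4}.$$

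Hessian products are computed by the fast Fourier transform. The expected work is $N^d(\log N)^C\log(2/\epsilon)$, uniformly in $\alpha\ge0$.

### 6.3. Kernel problems on scattered points

Let $s>d/2$, and let $k$ be a real even function of period 1 in each variable. Suppose that its Fourier coefficients lie within fixed factors of $(1+|\omega|^2)^{-s}$, as they do for a periodic Matérn kernel. For any $\Omega\subseteq G$, put $H_{ij}=k((i-j)/N)$ for $i,j\in\Omega$.

On the full grid, the eigenvalue at a frequency $\omega$ with $|\omega_i|\le N/2$ is $N^d$ times the sum of the coefficients at all frequencies congruent to $\omega$ modulo $N$. The frequencies other than $\omega$ contribute $O(N^{-2s})$ to this sum. So the eigenvalue lies within fixed factors of $N^d(1+|\omega|^2)^{-s}$. The corresponding eigenvalue of $\Lambda$ lies within fixed factors of $(1+|\omega|^2)^{1/2}/N$. Thus (A) holds with $f$ a multiple of $t^{-2s}$, and with $\kappa$ independent of $N$ and $\Omega$.

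After changes of sign, the dual of a support vector machine without intercept is BQP with this Hessian. Theorem 4.1 solves it with $(\log N)^{O(1)}$ kernel matrix products and an expected $n(\log N)^{O(1)}$ other operations per digit, however the $n$ points are placed on the grid.

## Conclusions

For Hessians satisfying Assumption (A), the observation of Dembo and Tulowitzki holds up to factors polylogarithmic in the side of the grid. The work bound depends neither on the active set nor on strict complementarity. It covers positive, negative and mixed orders by one argument, because the lifting treats $f$ and $1/f$ alike.

The exponent of the logarithm grows with $d$ and $s$, and the lifted problems are solved by an elaborate interior point method. We have made no numerical tests and make no claim of practical speed. The results do not cover general sparse Hessians, or control problems with bounds on the state and the control at the same time. We leave open whether the logarithmic factors can be removed for the plate.
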